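# When Is Merging Models *Provably* Better than Keeping One? A Minimax Analysis of One-Shot Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot averaging, $m$ workers train separately on $n$ examples each, and their weights are combined once. Shamir, Srebro and Zhang (2014) showed that the standard rules can be no better than a single worker, and suggested that cleverer averaging would not repair this. What the best local training rules and coefficients can achieve has remained open. We settle this question for smooth, $\mu$-strongly convex losses in dimension $d$ whose gradient covariance is at most $\sigma^2I$. For every fixed condition number $\kappa\ge2$, the minimax squared error is

$$\Theta\Big(\frac{\sigma^2d}{\mu^2n_{\rm eff}}\Big),\qquad n_{\rm eff}=n\Big(1+\frac{\min\{n,\log m\}}{d}\Big),$$

for all $n$, $m$ and $d$. Gaining a large factor $L$ over one worker therefore takes $e^{\Theta(dL)}$ workers, and no number of workers gains more than $O(1+n/d)$. The optimal method is a form of task arithmetic: each worker fine-tunes on a randomly tilted task and multiplies the task vector by a signed coefficient. When $d$ is at least logarithmic in the total communication, we also rule out gains from nonlinear merging, even if up to $d/100$ coefficients are tuned with knowledge of the optimum.

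## 1 Introduction

Combining the weights of separately trained models is one of the cheapest ways to pool what they have learned. It appears in distributed learning as one-shot averaging (Zinkevich et al., 2010; Zhang et al., 2013), and in fine-tuning as model soups and task arithmetic (Wortsman et al., 2022; Ilharco et al., 2023). Ideally, merging $m$ models trained on $n$ examples each would match training on all $mn$ examples.

Averaging reduces variance but leaves bias unchanged. When the Hessians are Lipschitz, the bias is of lower order and can be reduced further by subsampling (Zhang et al., 2013). Under the usual assumptions of stochastic convex optimization, however, Shamir et al. (2014) showed that both the plain and the corrected average can fail to improve on one worker. They wrote that it "does not seem possible to address this suboptimality by more clever averaging." Their proof covers these two rules. A worker could instead use any other estimator, including one that is very inaccurate on its own. This leaves the following question:

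> *Over all local training rules and all merging coefficients, how many examples is a merged model worth?*

Our method shares its use of signed task vectors with Li et al. (2025). In a one-layer Transformer, they reach a task on which no model was trained by combining the task vectors of related tasks. The coefficients $\lambda_i$ may be negative, and success follows from conditions on two moments, $\sum_i\lambda_i\gamma_i$ and $\sum_i\lambda_i\gamma_i^2$, where $\gamma_i$ relates task $i$ to the target. Sampling error can be described in similar terms. A model fitted to a finite sample is the exact solution of a *nearby* population task. Removing its bias then amounts to choosing coefficients that meet two moment conditions, although the relation of each task to the target is now unobserved.

### 1.1 Major Contributions

1. **A lower bound for every linear merge.** No local rules and coefficients achieve an effective sample size above $O(n_{\rm eff})$, even at condition number 2. The workers have unlimited computation and send real vectors.

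2. **A matching task-arithmetic method.** We attain $n_{\rm eff}$ with no bounds on third derivatives and only second moments of the gradients. Clever averaging therefore does beat one worker by an unbounded factor, but that factor grows only logarithmically in $m$.

3. **A limit on nonlinear merges and tuned coefficients.** With $B$-bit messages and $d\ge C\log(2mB)$, no server gains more than a constant factor. This remains true if the server proposes a subspace of dimension $d/100$ and is credited with its best point.

### 1.2 Related Works

**One-shot averaging.** Zhang et al. (2013), Shamir et al. (2014) and Rosenblatt and Nadler (2016) analyze particular local estimators. Tepavčević et al. (2026) study weighted averages that also use data at the server. Spiridonoff et al. (2021) prove an asymptotic linear speed-up for a fixed objective that is twice differentiable near its optimum. Their simulations suggest that this fails when the gradient is only Lipschitz. Theorem 1 proves that failure, in the minimax sense, for every averaging scheme.

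**General one-round protocols.** The closest minimax result is by Salehkaleybar et al. (2021). With a nonlinear server and $B$-bit messages, they obtain the squared-error rate $\max\{(mB)^{-2/d},m^{-1}\}/n$, up to dimension-dependent factors and powers of $\log(mn)$. These factors are larger than the gain that we determine, and their method is not an average. Our proof of Theorem 3 shares their idea of reconstructing a hidden function from stored messages. Arjevani and Shamir (2015) give a one-round bound for subquadratic communication. Woodworth et al. (2021) give high-dimensional bounds for workers limited to gradient queries.

**Bias reduction.** Logarithmic gains in effective sample size are known in the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015). Derumigny and Schmidt-Hieber (2023) prove general bias–variance trade-offs. Asi et al. (2021) estimate a minimizer with small bias at small *expected* cost, by occasionally using many samples. A worker holding only $n$ examples cannot do this.

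## 2 Linear Merging: Definition and Observations

### 2.1 Preliminaries

An example is a loss function $f:\mathbb R^d\to\mathbb R$, which the worker sees in full. A task is a distribution over examples, with population loss $F=\mathbb Ef$ and minimizer $w^*$. The workers hold independent samples $S_1,\dots,S_m$, each of $n$ i.i.d. examples. They may share a random seed $\omega$ that is independent of the data.

**Definition 1 (Linear merge).** Worker $j$ computes a model $w_j$ and a scalar or matrix coefficient $\lambda_j$ from $(S_j,\omega)$. For a fixed initial model $w^{(0)}$, the merged model is

$$W=w^{(0)}+\sum_{j=1}^m\lambda_j\,(w_j-w^{(0)}).$$

Equivalently, $W=\sum_jA_j(S_j,\omega)$ for arbitrary measurable maps $A_j$.

This includes averages of SGD runs, jackknife corrections, and sums of task vectors that have been individually pruned or compressed.

### 2.2 Observations from a Solvable Example

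We adapt an example of Spiridonoff et al. (2021). Let $f(w)=\frac12w^2+\frac12\max\{w,0\}^2-zw$ with $z\sim\mathcal N(\theta,1)$. The empirical minimizer is $\hat w_n=(3\bar z-|\bar z|)/4$, so its bias is $-(\mathbb E|\bar z|-|\theta|)/4$. The table gives $\sqrt n$ times the bias of two rules.

| Local rule | $\theta=0$ | $\theta=1/\sqrt n$ |
|---|---|---|
| $\hat w_n$ | $-0.20$ | $-0.04$ |
| $2\hat w_n-\hat w_{n/4}$ | $0$ | $+0.11$ |

A negative coefficient cancels the bias on one task, but bias of the same order appears on a neighboring task.

> **(Q1)** How small can the bias be on all tasks at once, if $m$ workers must absorb the added variance?

> **(Q2)** Which coefficients achieve this, and can anything be gained when $d$ is large?

## 3 A Close Analysis of Merging

### 3.1 Main Theoretical Insights

**P1. Lower bias costs exponentially more variance.** Reducing the worst-case squared bias by a large factor $L$ multiplies the worst-case variance by $e^{\Omega(dL)}$.

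**P2. Signed task arithmetic is optimal.** Task vectors of randomly tilted tasks achieve this trade-off, up to the largest possible gain $L\asymp1+n/d$.

**P3. Nonlinear merges also need exponential resources.** Any substantial worst-case gain requires $e^{\Omega(d)}$ bits of communication.

### 3.2 Problem Formulation

**Definition 2 (Tasks).** The class $\mathcal P(d,\mu,\kappa,\sigma)$ consists of the distributions over $C^2$ functions that satisfy, for every $w$,

$$\mu I\preceq\nabla^2f(w)\preceq\kappa\mu I,\qquad \operatorname{Cov}(\nabla f(w))\preceq\sigma^2I.$$

We study the minimax risk

$$\mathcal R=\inf_{\text{linear merges}}\ \sup_{\mathcal P}\ \mathbb E\|W-w^*\|^2 .$$

The excess loss $F(W)-F(w^*)$ lies between $\mu/2$ and $\kappa\mu/2$ times $\|W-w^*\|^2$. Write $\ell=\min\{n,\log m\}$, so that $n_{\rm eff}=n(1+\ell/d)$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

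### 3.3 How much can a linear merge gain?

**Theorem 1 (Limit of linear merging).** For all $n,m,d\ge1$ and $\kappa\ge2$,

$$\mathcal R\ge c\,\frac{\sigma^2d}{\mu^2n_{\rm eff}}.$$

**Remark 1.** Training on the pooled data has error at most $\sigma^2d/(\mu^2mn)$. No averaging scheme approaches this rate as $m$ grows, which confirms the expectation of Shamir et al. (2014). Under the alternative assumption $\mathbb E\|\nabla f-\nabla F\|^2\le G^2$, taking $\sigma^2=G^2/d$ gives the lower bound $cG^2/(\mu^2n_{\rm eff})$.

**Corollary 1 (Soups of accurate models).** Let $\kappa\ge2$, $V\ge1$ and $W=\frac1m\sum_jw_j$. Suppose that $\mathbb E\|w_j-w^*\|^2\le V\sigma^2d/(\mu^2n)$ for every worker and task. Then, for every $m$,

$$\sup_{\mathcal P}\mathbb E\|W-w^*\|^2\ge\frac{c\,\sigma^2d}{\mu^2n\,(1+d^{-1}\log V)}.$$

**Remark 2.** In the worst case, a soup can be much better than one empirical minimizer only if some ingredient is exponentially worse.

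### 3.4 Can task arithmetic attain this limit?

Each worker splits its sample into three parts and proceeds as follows. Appendix B.2 gives the parameters.

1. Fit a base model $w_0$ to the first part.
2. Draw a random tilt $\xi$. Fine-tune to $w=\arg\min_u\{\hat F(u)-\langle\xi,u\rangle\}$, where $\hat F$ is the empirical loss on the second part.
3. Compute a signed scalar $\lambda$ from the Hessians of the second part and the gradients of the third part at $w$.
4. Return $w_0+\lambda(w-w_0)$.

The server averages the returned vectors.

**Theorem 2 (Optimality of signed task arithmetic).** For all parameters, $\mathcal R\le\sigma^2d/(\mu^2n)$. If $\ell\ge Cd\log(e+\kappa d/n)$, the method above satisfies

$$\sup_{\mathcal P}\mathbb E\|W-w^*\|^2\le C\,\frac{\sigma^2d}{\mu^2n_{\rm eff}}.$$

**Corollary 2 (Minimax rate).** For all $n,m,d\ge1$ and $\kappa\ge2$,

$$c\le\frac{\mathcal R}{\sigma^2d/(\mu^2n_{\rm eff})}\le C\log\big(e+\kappa\min\{1,d/n\}\big).$$

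**Remark 3.** The rate is thus determined for every fixed $\kappa\ge2$, and uniformly over $2\le\kappa\le n/d$. The logarithmic gap can occur only when $d<\ell<Cd\log(e+\kappa d/n)$. Each worker solves two strongly convex problems and otherwise needs $\operatorname{poly}(n,d)$ operations (Appendix C.6).

### 3.5 Do nonlinear merges or tuned coefficients help?

Now each worker sends an arbitrary $B$-bit function of $(S_j,\omega)$. From the messages and $\omega$, the server computes an affine subspace $\mathcal A\subseteq\mathbb R^d$. A server that outputs one model corresponds to $\dim\mathcal A=0$.

**Theorem 3 (Limit of arbitrary merging).** Let $\kappa\ge2$, $B\ge1$ and $d\ge C\log(2mB)$. Every such protocol with $\dim\mathcal A\le d/100$ satisfies

$$\sup_{\mathcal P}\mathbb E\operatorname{dist}(w^*,\mathcal A)^2\ge c\,\frac{\sigma^2d}{\mu^2n}.$$

**Remark 4.** At finite precision, this covers sign election (Yadav et al., 2023) and Fisher weighting (Matena and Raffel, 2022), even with full $d\times d$ matrices. It also covers task arithmetic with at most $d/100$ real coefficients tuned on unlimited validation data: take $\mathcal A$ to be the set of reachable models. Like Theorem 1, it is a worst-case statement and leaves room for gains on structured tasks.

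### 3.6 Proof Sketch and Technical Novelty

Any model $w$ exactly minimizes the tilted population loss $F-\langle\gamma,\cdot\rangle$ with $\gamma=\nabla F(w)$. Suppose that nonnegative weights $\nu$ on models satisfy

$$\int d\nu=1,\qquad\int\|\gamma\|^2\,d\nu\le\varepsilon^2. \tag{1}$$

Then the weighted average of the models is within $\varepsilon/\mu$ of $w^*$. These conditions play the role of the moment conditions of Li et al. (2025).

By a change of variables, the measure $K(\nabla F(w))\det\nabla^2F(w)\,dw$ satisfies (1) for every probability density $K$ with second moment $\varepsilon^2$. A worker cannot evaluate this weight. If $K$ is band-limited, however, it can produce a signed coefficient with almost the right mean. Frequencies up to $\sqrt{nk}/\sigma$ cost a factor $e^{O(k)}$ in variance and allow $\varepsilon\asymp\sigma d/\sqrt{nk}$. We take $k\asymp\ell$.

For Theorem 1, the expected merge is a polynomial in the probabilities of the examples. Its variance controls the growth of this polynomial at complex arguments. At the relevant scale, the polynomial is therefore close to one of degree at most $d/100$. We construct minimizers that no polynomial of that degree can track.

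**Technical Novelty.** Several ingredients are known:

- The change of variables appears in Skovgaard (1990) and Chaudhuri et al. (2011).
- Dereziński and Mahoney (2019) use determinants to debias Newton steps.
- Lemma 5 uses the Poisson estimator of Beskos et al. (2006).
- Our hard penalty follows Feldman (2016).
- Polyanskiy and Wu (2019) use the three-lines theorem for estimation bounds.

What is new is the sharp dependence on dimension in both directions. The lower bound converts a variance budget into a degree bound proportional to $d$. The upper bound estimates an exactly normalized weight, so the server never has to divide.

## 4 Conclusions

For smooth strongly convex learning with a fixed condition number, an optimal linear merge is worth $\Theta(n(1+\min\{n,\log m\}/d))$ examples. Signed task arithmetic attains this value. In high dimension, neither nonlinear merging nor tuning a moderate number of coefficients improves the worst-case rate.

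Two refinements remain open. One is to remove the logarithm in Corollary 2 when $\kappa$ grows faster than $n/d$. The other is the sharp dependence on $d$ when only the total gradient variance is bounded. In that class, our bounds match for fixed $d$ and $\kappa$, and whenever $\ell=O(d)$.

## References

- Arjevani, Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.
- Asi, Carmon, Jambulapati, Jin, Sidford. Stochastic bias-reduced gradient methods. NeurIPS 2021.
- Beskos, Papaspiliopoulos, Roberts, Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. JRSS B, 2006.
- Cai, Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
- Chaudhuri, Monteleoni, Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
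- Dereziński, Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS 2019.
- Derumigny, Schmidt-Hieber. On lower bounds for the bias-variance trade-off. Ann. Statist., 2023.
- Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS 2016.
- Hough, Krishnapur, Peres, Virág. Determinantal processes and independence. Probab. Surveys, 2006.
- Ilharco et al. Editing models with task arithmetic. ICLR 2023.
- Jiao, Venkat, Han, Weissman. Minimax estimation of functionals of discrete distributions. IEEE Trans. Inf. Theory, 2015.
- Lepski, Nemirovski, Spokoiny. On estimation of the $L_r$ norm of a regression function. PTRF, 1999.
- Li, Zhang, Zhang, Chen, Liu, Wang. When is task vector provably effective for model editing? A generalization analysis of nonlinear Transformers. ICLR 2025.
- Matena, Raffel. Merging models with Fisher-weighted averaging. NeurIPS 2022.
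- Polyanskiy, Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. Preprint, 2019.
- Rosenblatt, Nadler. On the optimality of averaging in distributed statistical learning. Inf. Inference, 2016.
- Salehkaleybar, Sharifnassab, Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. JMLR, 2021.
- Shamir, Srebro, Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML 2014.
- Skovgaard. On the density of minimum contrast estimators. Ann. Statist., 1990.
- Spiridonoff, Olshevsky, Paschalidis. Communication-efficient SGD: from local SGD to one-shot averaging. NeurIPS 2021.
- Tepavčević, Jakovetić, Savić. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.
- Woodworth, Bullins, Shamir, Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT 2021.
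- Wortsman et al. Model soups. ICML 2022.
- Yadav et al. TIES-Merging: resolving interference when merging models. NeurIPS 2023.
- Zhang, Duchi, Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.
- Zinkevich, Weimer, Smola, Li. Parallelized stochastic gradient descent. NeurIPS 2010.

## A Preliminaries of Theory

Replacing $f(w)$ by $(\mu/\sigma^2)f(\sigma w/\mu)$ lets us assume $\mu=\sigma=1$. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. If $\hat w$ minimizes the mean $\hat F$ of $N$ examples, strong convexity gives

$$\mathbb E\|\hat w-w^*\|^2\le\mathbb E\|\nabla\hat F(w^*)\|^2\le d/N. \tag{2}$$

The lower bounds use the losses

$$f(w)=\tfrac12\|w-z\|^2+h(w), \tag{3}$$

where $z$ is random and $h$ is a fixed smooth function. If $\operatorname{Cov}(z)\preceq I$ and $0\preceq\nabla^2h\preceq I$, this is a task with $\kappa=2$. Its minimizer depends only on $h$ and $x=\mathbb Ez$, and we write it as $x-\Delta_h(x)$.

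**Lemma 1 (A hard pattern).** For every $d\ge1$ there is a set $\mathcal S\subseteq\{\pm d^{-1/2}\}^d$ with $|\mathcal S|\ge e^{d/8}$ and pairwise inner products at most $1/2$. It has a subset $T_0$ such that no real polynomial of degree at most $d/50$ is positive on $T_0$ and negative on $\mathcal S\setminus T_0$.

**Lemma 2 (A penalty encoding the pattern).** Let $\mathcal S$ be a finite set of unit vectors with pairwise inner products at most $1/2$. Let $T\subseteq\mathcal S$ and $\rho>0$. For each $s\in T$, let $v_s\perp\operatorname{span}\mathcal S$ with $\|v_s\|\le1/2$. There is a smooth $h$ with $0\preceq\nabla^2h\preceq I$ such that $\|\Delta_h(x)\|\le2\rho$ for all $x$. Moreover, $\Delta_h(\rho s)$ is within $\rho/1000$ of

$$\frac{\rho\,(s+v_s)}{4(1+\|v_s\|^2)}\quad\text{if }s\in T,\qquad\text{and of}\quad0\quad\text{if }s\in\mathcal S\setminus T.$$

**Lemma 3 (Bias–variance law).** Let $g$ be a possibly randomized estimator using $n$ examples, and let $M\ge1$. Suppose that $\|\mathbb Eg-w^*\|\le\beta$ and $\mathbb E\|g-w^*\|^2\le M\beta^2$ on every finitely supported task with $\kappa=2$. Then

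$$\beta^2\ge\frac{c\,d^2}{n\,(d+\min\{n,\log M\})}.$$

**Lemma 4 (Band-limited density).** For every $a>0$ there is an even function $\chi:\mathbb R^d\to[0,1]$, supported on $[-a,a]^d$, such that

$$K(\gamma)=(2\pi)^{-d}\int\chi(t)\cos\langle t,\gamma\rangle\,dt$$

is a probability density with $\int\|\gamma\|^2K(\gamma)\,d\gamma=\pi^2d/a^2$.

**Lemma 5 (Estimating a cosine).** There is an absolute constant $c_1>0$ with the following property. For $1\le k\le c_1N$, there is a randomized estimator $Y$ using $N$ i.i.d. copies of a real variable $X$ such that $|Y|\le e^{20k}$ and

$$|\mathbb EY-\cos(\mathbb EX)|\le e^{-k}\qquad\text{whenever }\operatorname{Var}X\le Nk.$$

The *mixed discriminant* $D(H_1,\dots,H_d)$ is the symmetric multilinear form with $D(H,\dots,H)=\det H$. For $N\ge d$ examples with mean $\hat F$, let $U(w)$ be the average of $D(\nabla^2f_{i_1}(w),\dots,\nabla^2f_{i_d}(w))$ over all ordered tuples of distinct indices.

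**Lemma 6 (Estimating the Jacobian).** Put $\Gamma=\sqrt{1+\kappa d/N}$. For every fixed $w$:

- (a) $0\le U(w)\le e^d\det\nabla^2\hat F(w)$.
- (b) $\mathbb EU(w)=\det\nabla^2F(w)$.
- (c) $\mathbb E\big[U(w)\|\nabla\hat F(w)\|^2\big]\le\big(3\|\nabla F(w)\|^2+6\Gamma^2d/N\big)\det\nabla^2F(w)$.

## B Proofs of the Main Theorems and Corollaries

### B.1 Proof of Theorem 1 and Corollary 1

Let a linear merge $W$ have worst-case risk $\beta^2<\infty$. On a finitely supported task, every tuple of samples from the support has positive probability. Hence $\bar W(S_1,\dots,S_m)=\mathbb E_\omega W$ is finite on these tuples.

Fix one tuple. Since $W$ is additive, it equals its value at that tuple plus the $m$ changes caused by replacing one sample at a time. Taking $\mathbb E_\omega$ shows that $\bar W=\sum_ja_j(S_j)$ for some functions $a_j$.

Define the $n$-sample estimator $g(S)=\bar W(S,\dots,S)=\sum_ja_j(S)$. Then $\mathbb Eg=\mathbb EW$, so its bias is at most $\beta$. By Cauchy–Schwarz and independence,

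$$\operatorname{Var}g\le m\sum_j\operatorname{Var}a_j=m\operatorname{Var}\bar W\le m\operatorname{Var}W.$$

Thus $\mathbb E\|g-w^*\|^2\le m\beta^2$, and Lemma 3 with $M=m$ proves Theorem 1.

For Corollary 1, write the worst-case risk as $\beta^2=d/(nL)$. We may assume $L\ge1$. The estimator $g=\frac1m\sum_jw_j(S,\omega)$ has bias at most $\beta$. By convexity, its mean squared error is at most $Vd/n=VL\beta^2$. Lemma 3 gives $L\le C(1+d^{-1}\log V+\log L)$. Since $C\log L\le L/2+C'$, the claim follows. ∎

### B.2 Proof of Theorem 2 and Corollary 2

The first claim follows from (2) by using one worker.

**Parameters.** Let $N=\lfloor n/3\rfloor$ and $k=c_0\ell$, where $c_0=\min\{1/50,c_1/6\}$. Set

$$L=\frac kd,\quad a=\sqrt{\frac{Nk}d},\quad\varepsilon=\frac{\pi d}{\sqrt{Nk}},\quad\Gamma=\sqrt{1+\frac{\kappa d}N},\quad R=\Gamma\sqrt{\frac kN}.$$

Take $\chi$ and $K$ from Lemma 4, so that $K$ has second moment $\varepsilon^2$. If the constant in the hypothesis is large enough, then

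$$d\le N,\qquad d\le k\le c_1N,\qquad2e\Gamma L\le e^{L/2}.$$

Let $\mathbb B$ be the ball of radius $R$ about the origin, and let $V_0=\operatorname{vol}(\mathbb B)(a/\pi)^d$. The bound $\operatorname{vol}(\mathbb B)\le(2\pi e/d)^{d/2}R^d$ gives $V_0\le(2\Gamma L)^d$. Therefore

$$e^dV_0\le e^{k/2},\qquad R/\varepsilon=\Gamma L/\pi\le e^{k/2}. \tag{4}$$

**The local rule.** Use three disjoint parts of size $N$. Let $w_0$ be the empirical minimizer on the first, and form $\hat F$ and $U$ from the second. Draw $\xi$ uniformly from $\mathbb B$ and, independently, $t$ uniformly from $[-a,a]^d$. Let $w$ solve $\nabla\hat F(w)=\xi$.

On the third part, apply Lemma 5 to $X=\langle t,\nabla f(w)\rangle$ to obtain $Y$. Conditionally on everything else, $\operatorname{Var}X\le\|t\|^2\le Nk$, as the lemma requires. The worker returns

$$A=w_0+\lambda(w-w_0),\qquad\lambda=V_0\,\chi(t)\,Y\,\frac{U(w)}{\det\nabla^2\hat F(w)}.$$

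The merge $W$ is the mean of $m$ independent copies of $A$.

**Variance.** Strong convexity gives $\|w-w^*\|\le R+\|\nabla\hat F(w^*)\|$. Since $d/N\le R^2$, inequality (2) yields

$$(\mathbb E\|w-w_0\|^2)^{1/2}\le3R. \tag{5}$$

By (4), Lemma 5 and Lemma 6(a), $|\lambda|\le e^{41k/2}$. Hence

$$\mathbb E\|A-w^*\|^2\le16R^2e^{41k}\le16\varepsilon^2e^{42k}.$$

As $m\ge e^{50k}$, we obtain $\operatorname{Var}W\le16\varepsilon^2$.

**Bias.** Define $A'$ by replacing $Y$ with $\cos\langle t,\nabla F(w)\rangle$ in $A$. Lemma 5, (4) and (5) give

$$\|\mathbb EA-\mathbb EA'\|\le e^{k/2}e^{-k}\cdot3R\le3\varepsilon.$$

Averaging $V_0\chi(t)\cos\langle t,\nabla F(w)\rangle$ over $t$ gives $\operatorname{vol}(\mathbb B)K(\nabla F(w))$. Both $\nabla\hat F$ and $\nabla F$ are $C^1$ diffeomorphisms of $\mathbb R^d$. Substituting $\xi=\nabla\hat F(w)$ therefore gives

$$\mathbb EA'=\mathbb Ew_0+\mathbb E\int(w-w_0)\,K(\nabla F(w))\,U(w)\,\mathbf 1\{\|\nabla\hat F(w)\|\le R\}\,dw.$$

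Define

$$d\nu=K(\nabla F(w))\det\nabla^2F(w)\,dw,\qquad q(w)=\frac{\mathbb E\big[U(w)\mathbf 1\{\|\nabla\hat F(w)\|\le R\}\big]}{\det\nabla^2F(w)}.$$

The substitution $\gamma=\nabla F(w)$ shows that $\nu$ satisfies (1). By Lemma 6(a) and (b), $0\le q\le1$. Since $w_0$ is independent of the second part,

$$\mathbb EA'-w^*=\int(w-w^*)\,q\,d\nu+(\mathbb Ew_0-w^*)\int(1-q)\,d\nu. \tag{6}$$

The first term has norm at most $\int\|\nabla F\|\,d\nu\le\varepsilon$. For the second, Markov's inequality and Lemma 6(c) give

$$\int(1-q)\,d\nu\le\frac{3\varepsilon^2+6\Gamma^2d/N}{R^2}=\frac{3\pi^2}{\Gamma^2L^2}+\frac6L\le\frac{36}L.$$

By (2), $\|\mathbb Ew_0-w^*\|\le\sqrt{d/N}=\varepsilon\sqrt L/\pi$. The second term of (6) thus has norm at most $12\varepsilon$.

The total bias is at most $16\varepsilon$, so the risk is at most $272\varepsilon^2\le Cd^2/(n\ell)$. Since $\ell\ge d$, this proves Theorem 2.

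For Corollary 2, the lower bound is Theorem 1. If $n\le d$, then $n_{\rm eff}\le2n$ and one worker suffices. If $n>d$, either the second claim of Theorem 2 applies, or $n_{\rm eff}\le Cn\log(e+\kappa d/n)$ and one worker again suffices. ∎

### B.3 Proof of Theorem 3

**The tasks.** The hypothesis lets us assume that $d$ is large. Put $d'=\lfloor d/2\rfloor$ and $\rho^2=d'/(16n)$. Place two copies $\mathcal S,\mathcal S'$ of the $d'$-dimensional set from Lemma 1 in orthogonal subspaces of $\mathbb R^d$.

Draw a table $u=(u_s)_{s\in\mathcal S}$ of independent uniform elements of $\mathcal S'$. Apply Lemma 2 with $T=\mathcal S$ and $v_s=u_s/2$ to obtain $h_u$. Task $(s,u)$ is (3) with $h=h_u$ and $z\sim\mathcal N(\rho s,I)$. Its minimizer is within $\rho/1000$ of $p(s,u_s)$, where

$$p(s,v)=\tfrac45\rho s-\tfrac1{10}\rho v.$$

For fixed $s$, the points $p(s,v)$, $v\in\mathcal S'$, have pairwise distances in $[\rho/10,\rho/5]$.

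**Small risk gives a short list.** Suppose that the risk is at most $\rho^2/250000$ on every task. By Markov's inequality, the list

$$\mathcal L_s=\{v\in\mathcal S':\operatorname{dist}(p(s,v),\mathcal A)\le\rho/40\}$$

contains $u_s$ with probability at least $0.99$ on task $(s,u)$. The projections of the listed points onto $\mathcal A$ have pairwise distances in $[\rho/20,\rho/5]$. Comparing volumes within $\mathcal A$ gives $|\mathcal L_s|\le9^{d/100}$.

**One pool of messages simulates every $s$.** Set $\Lambda=100me^{n\rho^2}$ and $J=\lceil200m\Lambda\rceil$. For each worker, draw $J$ independent samples of $n$ vectors $z\sim\mathcal N(0,I)$. Record the worker's message on each sample, with penalty $h_u$. The record $\Pi$ has $mJB$ bits.

Let $r_s$ be the density of $\mathbb P_s=\mathcal N(\rho s,I)^{\otimes n}$ relative to $\mathbb P_0=\mathcal N(0,I)^{\otimes n}$. Since $\mathbb E_sr_s=e^{n\rho^2}$,

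$$\mathbb E_0\min\{r_s,\Lambda\}\ge\mathbb P_s(r_s\le\Lambda)\ge1-\frac1{100m}.$$

Accept each pooled sample with probability $\min\{r_s,\Lambda\}/\Lambda$. For each worker, select the first accepted sample, or the first sample if none is accepted.

An accepted sample has law within total variation $1/(100m)$ of $\mathbb P_s$. A worker has no accepted sample with probability at most $e^{-J/(2\Lambda)}\le1/(100m)$. The selected samples are therefore jointly within total variation $0.02$ of $\mathbb P_s^{\otimes m}$, and are independent of $(u,\omega)$.

**Counting information.** Let $\Xi$ consist of the pooled vectors, the acceptance coins and $\omega$. It is independent of $u$. For each $s$, we can use $(\Pi,\Xi)$ to look up the selected messages and run the server. The resulting list contains $u_s$ with probability at least $0.97$. Conditioning on whether it does gives, for large $d$,

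$$H(u_s\mid\Pi,\Xi)\le\log2+\frac d{100}\log9+0.03\log|\mathcal S|\le\tfrac12\log|\mathcal S|.$$

Here we used $\log|\mathcal S|\ge(d-1)/16$. Summing over $s$,

$$\tfrac12|\mathcal S|\log|\mathcal S|\le I(u;\Pi\mid\Xi)\le mJB\le Cm^3Be^{d'/16}.$$

Since $|\mathcal S|\ge e^{d'/8}$, this forces $e^{d'/16}\le Cm^3B$. That contradicts the hypothesis on $d$ when its constant is large enough. Hence the risk exceeds $\rho^2/250000\ge cd/n$. ∎

## C Proofs of the Key Lemmas

### C.1 Proof of Lemma 1

Choose $\mathcal S$ maximal subject to the inner-product condition. Every point of the cube then has inner product above $1/2$ with some member of $\mathcal S$. By Hoeffding's inequality, each member covers at most a fraction $e^{-d/8}$ of the cube. Thus $|\mathcal S|\ge e^{d/8}$.

On the cube, the polynomials of degree at most $d/50$ span a space of dimension

$$\sum_{j\le d/50}\binom dj\le(50e)^{d/50}<e^{d/8}.$$

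So some nonzero vector $(b_s)_{s\in\mathcal S}$ satisfies $\sum_sb_sQ(s)=0$ for all these polynomials $Q$. Put $T_0=\{s:b_s>0\}$. A polynomial with the stated signs would make this sum positive. ∎

### C.2 Proof of Lemma 2

Define a convex function and its Moreau envelope:

$$\phi(y)=\rho\max\Big\{0,\ \max_{s\in T}\langle s+v_s,y\rangle-\frac\rho2\Big\},\qquad h_0(w)=\min_y\Big\{\phi(y)+\tfrac12\|w-y\|^2\Big\}.$$

Then $h_0$ is convex, and its gradient is 1-Lipschitz with norm at most $2\rho$. Minimizing jointly over $w$ and $y$ shows that $\Delta_{h_0}(x)=(x-y)/2$, where $y$ is characterized by $(x-y)/2\in\partial\phi(y)$.

Let $x=\rho s$. If $s\notin T$, then $\phi(x)=0=\min\phi$, so $y=x$.

If $s\in T$, put $\tau=\rho/(2(1+\|v_s\|^2))$ and $y=x-\tau(s+v_s)$. Then $\langle s+v_s,y\rangle=\rho/2$. For every other $s'\in T$,

$$\langle s'+v_{s'},y\rangle\le\frac{\rho-\tau}2+\frac\tau4\le\frac\rho2.$$

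Hence $\partial\phi(y)$ contains the segment from $0$ to $\rho(s+v_s)$. This segment contains $(x-y)/2=\tau(s+v_s)/2$, which is the claimed value.

Finally, let $h$ be the convolution of $h_0$ with a smooth probability density supported in the ball of radius $\rho/1000$. Then $0\preceq\nabla^2h\preceq I$. The gradient changes by at most $\rho/1000$, so by strong convexity each minimizer does too. Since $\Delta_h(x)$ equals $\nabla h$ at the minimizer, its norm is at most $2\rho$. ∎

### C.3 Proof of Lemma 3

Put $b=\lceil d/n\rceil$, $N=nb$ and $k=\min\{N,d+\log M\}$. Since $d\le N\le d+n$, we have $d\le k\le d+\min\{n,\log M\}$. Set

$$r_0=\frac d{3000\sqrt{Nk}},\qquad\delta=\frac{r_0}{1000},\qquad\rho=\sqrt b\,\delta.$$

Then $\rho^2$ is an absolute constant times $d^2/(nk)$. It suffices to derive a contradiction from $\beta\le\rho/100$.

**Step 1: The mean is a polynomial.** For $\theta\in(-1,1)^d$, let $\zeta$ equal $\pm e_i$ with probability $(1\pm\theta_i)/(2d)$. Let $z$ be $\sqrt{d/b}$ times the sum of $b$ independent copies of $\zeta$. Then

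$$\mathbb Ez=\sqrt{b/d}\,\theta,\qquad\operatorname{Cov}(z)=d\operatorname{Cov}(\zeta)\preceq I.$$

Take $\mathcal S$ and $T_0$ from Lemma 1. Take $h$ from Lemma 2 with $T=T_0$ and all $v_s=0$.

A sample of $n$ losses (3) is determined by the penalty and by $N$ copies of $\zeta$. Let $G(\zeta_1,\dots,\zeta_N)$ be the output of $g$ with penalty $0$ minus its output with penalty $h$, each averaged over the randomness of $g$. Then $p(\theta)=\mathbb E_\theta G$ is a vector-valued polynomial of degree at most $N$. For $\theta\in(-1,1)^d$, the hypotheses give

$$\big\|p(\theta)-\Delta_h(\sqrt{b/d}\,\theta)\big\|\le2\beta,\qquad\|p(\theta)\|\le3\rho,\qquad\mathbb E_\theta\|G\|\le3\rho\sqrt M. \tag{7}$$

**Step 2: Growth at complex arguments.** Fix $x\in\{\pm1\}^d$ and let $\Phi(t)=p(\tfrac12x\sin t)$. This is a trigonometric polynomial of degree at most $N$, bounded by $3\rho$ on the real line. Put $y_0=\sqrt{k/N}\le1$. We claim that

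$$\|\Phi(t)\|\le3\rho\exp\big(14\sqrt{Nk}\,|\operatorname{Im}t|\big)\qquad\text{for }|\operatorname{Im}t|\le y_0. \tag{8}$$

Suppose first that $k=N$. The functions $e^{\pm iNt}\Phi(t)$ are polynomials in $e^{\pm it}$. The maximum principle gives $\|\Phi(t)\|\le3\rho e^{N|\operatorname{Im}t|}$, which implies (8).

Otherwise $\log M\le k$. For $|\operatorname{Im}t|=y_0$, write $\frac12\sin t=\alpha+i\eta$. Then $|\alpha|\le\frac12\cosh1<4/5$ and $|\eta|\le y_0$. Changing $\theta$ from $\alpha x$ to $(\alpha+i\eta)x$ multiplies the weight of each value of $\zeta$ by a number of modulus at most

$$\Big(1+\frac{\eta^2}{(1-|\alpha|)^2}\Big)^{1/2}\le e^{13y_0^2}.$$

Therefore $\|\Phi(t)\|\le e^{13Ny_0^2}\,\mathbb E_{\alpha x}\|G\|\le3\rho e^{14k}$ on these two lines. Since $\Phi$ is periodic, it is bounded between them. Hadamard's three-lines theorem, applied to each unit linear functional of $\Phi$ on either side of the real axis, gives (8).

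**Step 3: Reducing the degree.** Every complex $v$ can be written as $\frac12\sin t$, and then $|\operatorname{Im}t|\le|\sin t|=2|v|$. Since $d\le k$, we have $2r_0\le y_0$. With $r=\lfloor d/100\rfloor$, inequality (8) gives

$$\|p(vx)\|\le3\rho e^{d/100}\le3\rho e^{r+1}\qquad\text{for }|v|\le r_0.$$

Let $p_{\le r}$ be the part of $p$ of total degree at most $r$. Cauchy's estimates for $v\mapsto p(vx)$ yield

$$\|p(\delta x)-p_{\le r}(\delta x)\|\le3\rho e^{r+1}\sum_{j>r}1000^{-j}\le\frac\rho{100}. \tag{9}$$

**Step 4: The contradiction.** For $s\in\mathcal S$, take $\theta=\delta\sqrt d\,s$, so that $\mathbb Ez=\rho s$. By (7), (9) and Lemma 2, $p_{\le r}(\theta)$ is within $\rho/20$ of $\mathbf 1\{s\in T_0\}\rho s/4$. Thus

$$Q(s)=\big\|p_{\le r}(\delta\sqrt d\,s)\big\|^2-\frac{\rho^2}{100}$$

is positive on $T_0$ and negative on $\mathcal S\setminus T_0$. Its degree is at most $2r\le d/50$, contradicting Lemma 1. ∎

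### C.4 Proof of Lemma 4

Let $\psi(t)=\sqrt{2/a}\cos(\pi t/a)$ on $[-a/2,a/2]$, and $\psi=0$ elsewhere. Then $\psi\ge0$, $\|\psi\|_2=1$ and $\|\psi'\|_2^2=\pi^2/a^2$. The convolution $\psi*\psi$, known as Bohman's window, is even, is supported on $[-a,a]$, and takes values in $[0,1]$.

Its inverse Fourier transform is $|\hat\psi|^2/(2\pi)$. By Plancherel's identity, this has integral $1$ and second moment $\pi^2/a^2$. Take $\chi(t)=\prod_i(\psi*\psi)(t_i)$. ∎

### C.5 Proof of Lemma 5

Since $N\ge1/c_1$, we may assume that $N$ is large. Split the first $\lceil N/2\rceil$ observations into blocks of eight, discarding any remainder. Let $x_0$ be a median of the block means.

By Chebyshev's inequality, each block mean is within $\sqrt{Nk}$ of $\mathbb EX$ with probability at least $7/8$. By Hoeffding's inequality, the event $\mathcal E=\{|x_0-\mathbb EX|\le\sqrt{Nk}\}$ fails with probability at most $e^{-cN}$.

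Let $\tau=N/8$ and $J\sim\operatorname{Poisson}(\tau)$, so that $\mathbb P(J>N/2)\le e^{-cN}$. For the analysis, extend the unused observations to an infinite i.i.d. sequence $X_1,X_2,\dots$. Define

$$Y_0=e^{ix_0}\prod_{j=1}^J\Big(1+\frac{i(X_j-x_0)}\tau\Big).$$

The identity $\mathbb Ev^J=e^{\tau(v-1)}$ gives

$$\mathbb E[Y_0\mid x_0]=e^{i\mathbb EX},\qquad\mathbb E\big[|Y_0|^2\mid x_0\big]=\exp\Big(\frac{\operatorname{Var}X+(\mathbb EX-x_0)^2}\tau\Big).$$

On $\mathcal E$, the second moment is at most $e^{16k}$.

Set $Y=\operatorname{Re}Y_0$ if $J\le N/2$ and $|Y_0|\le e^{20k}$, and $Y=0$ otherwise. This uses only the available observations. Cauchy–Schwarz controls the truncation of $J$, and the second moment controls the truncation of $Y_0$. Including the failure of $\mathcal E$,

$$|\mathbb EY-\cos(\mathbb EX)|\le e^{8k-cN/2}+e^{-4k}+(e^{20k}+1)e^{-cN}.$$

This is at most $e^{-k}$ when $c_1$ is small enough. ∎

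### C.6 Proof of Lemma 6

Write $H_j=\nabla^2f_j(w)$, $H=\nabla^2F(w)$ and $Z_j=\nabla f_j(w)-\nabla F(w)$. The Hessians are bounded, so $\mathbb EH_j=H$.

**(a)** We have $D(v_1v_1^\top,\dots,v_dv_d^\top)=\det[v_1,\dots,v_d]^2/d!$. By multilinearity, $D$ is nonnegative on positive semidefinite matrices. Expand $\det(N^{-1}\sum_jH_j)$ and keep only the terms with distinct indices. This gives

$$\det\nabla^2\hat F(w)\ge U(w)\prod_{j=0}^{d-1}\Big(1-\frac jN\Big)\ge\frac{d!}{d^d}\,U(w)\ge e^{-d}\,U(w).$$

**(b)** This follows from multilinearity and independence.

**(c)** Put $M_j=H^{-1/2}H_jH^{-1/2}$ and $D_0=D(M_1,\dots,M_d)$. Then $0\preceq M_j\preceq\kappa I$ and $\mathbb EM_j=I$, so $D_0\ge0$ and $\mathbb ED_0=1$. By symmetry, the left side of (c) equals $\det H\cdot\mathbb E[D_0\|\nabla\hat F(w)\|^2]$. Decompose

$$\nabla\hat F(w)=\nabla F(w)+\frac1N\sum_{j\le d}Z_j+\frac1N\sum_{j>d}Z_j. \tag{10}$$

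The last term is independent of $D_0$ and has second moment at most $d/N$.

For the middle term, comparing coefficients in $\det(I+sM_1+tM_2)$ gives

$$d\,D(M_1,I,\dots,I)=\operatorname{tr}M_1,$$

$$d(d-1)\,D(M_1,M_2,I,\dots,I)=\operatorname{tr}M_1\operatorname{tr}M_2-\operatorname{tr}(M_1M_2).$$

The diagonal terms of $\mathbb E[D_0\|\sum_{j\le d}Z_j\|^2]$ therefore sum to $\mathbb E[\|Z_1\|^2\operatorname{tr}M_1]\le\kappa d^2$. The off-diagonal terms, which occur only for $d\ge2$, sum to

$$\big\|\mathbb E[Z_1\operatorname{tr}M_1]\big\|^2-\sum_{i=1}^d\big\|\mathbb E[(Z_1)_iM_1]\big\|_F^2\le\mathbb E(\operatorname{tr}M_1)^2\le\kappa d^2.$$

The first inequality uses Cauchy–Schwarz and $\operatorname{Cov}(Z_1)\preceq I$. The second uses $\operatorname{tr}M_1\le\kappa d$ and $\mathbb E\operatorname{tr}M_1=d$. Substituting in (10),

$$\mathbb E\big[D_0\|\nabla\hat F(w)\|^2\big]\le3\Big(\|\nabla F(w)\|^2+\frac{2\kappa d^2}{N^2}+\frac dN\Big),$$

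which implies (c). ∎

**Computing the coefficient.** Write each $H_j$ as a sum of $d$ matrices $vv^\top$. Sample $d$ of the resulting $Nd$ vectors with probability proportional to their squared determinant. This is a projection determinantal process and can be sampled in polynomial time (Hough et al., 2006).

By the Cauchy–Binet formula, $U/\det\nabla^2\hat F$ equals the probability that the chosen vectors come from distinct examples, divided by $\prod_{j<d}(1-j/N)$. Replacing this probability by the indicator of the event preserves the mean and the bound $e^d$. Appendix B.2 uses no other property of the ratio.
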